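\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Pd}{\mathcal{P}_{\delta}}
\newcommand{\Geo}{\mathrm{Geo}}

\begin{document}

\title{Exact Inversion of Repetition and Duplication Channels for Distribution Estimation over Arbitrary Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many clean samples can be recovered from an i.i.d.\ sequence of length $N$ after an adversary has repeated its symbols at will. If no symbol has probability above $\delta<1/2$, the answer is $\bigl(\frac{1-2\delta}{1-\delta}+o(1)\bigr)N$. Our sampler outputs exactly i.i.d.\ symbols from the unknown source, and it runs out of data with exponentially small probability. No constant depends on the alphabet, so every small-sample estimator carries over to the noisy setting. We also treat arbitrary tandem duplications of blocks with at most $w$ distinct symbols. The fraction of samples lost is $\delta(1+O(w\delta))$ when $w\delta\le1/40$, and the recoverable fraction is zero when $w\delta>1$.
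\end{abstract}

\section{Introduction}

Much can be learned about a source from an i.i.d.\ sample that is shorter than its alphabet. Examples include the mass of the unseen symbols \cite{good}, a competitive estimate of the distribution \cite{os}, and the entropy \cite{vv,wy}. The estimators involved depend on how many symbols appear once, twice, and so on, and spurious repetitions distort these numbers.

Farnoud, Milenkovic, and Santhanam \cite{fms,fsm} asked for the limits of small-sample estimation in the presence of such errors. In \cite{fsm}, they observed that the alternating sequence, which keeps one symbol from each run, is unaffected by repetitions, and they bounded the redundancy of its pattern. They proposed to invert the channel by solving for the source probabilities in terms of estimated transition probabilities. No error bound was given for this step, and in a small sample the required transitions may never occur.

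Later work treats particular quantities under stochastic noise. These include the missing mass over sticky channels \cite{ctr} and the support size over a Poisson repeat channel \cite{cmn}. The missing mass and related probabilities have also been estimated for mixing processes \cite{pmt,nmp}. To our knowledge, no general reduction to the noiseless problem was known.

We give such a reduction and show that its rate is optimal. Let all symbol probabilities be at most $\delta<1/2$. For each $\rho<(1-2\delta)/(1-\delta)$, the alternating sequence of $N$ source symbols can be converted into $\lfloor\rho N\rfloor$ i.i.d.\ samples, up to a failure probability $Ce^{-cN}$ that does not depend on the alphabet. No rate above $(1-2\delta)/(1-\delta)$ is possible, even if a vanishing error in total variation is allowed. We then consider tandem duplications, an error model from DNA storage \cite{jfsb} in which whole blocks are copied. To first order, duplications of blocks of length $o(1/\delta)$ cost no more than repetitions of single symbols.

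The method restores the unknown runlengths by flipping a coin of bias $p_a$ at each occurrence of the symbol $a$. Spending one clean sample per flip would gain nothing. We show instead that $T$ clean samples yield almost $(1-\delta)T$ independent flips \emph{for every symbol at once}. The flips are read from the queue lengths in a series of queues. A part of each restored block then pays for the next block. Exact simulation from coins of unknown bias is the subject of Bernoulli factories \cite{ko,np}, which we use as subroutines.

Section~\ref{sec:model} defines the problem. Section~\ref{sec:prelim} extends the alternating sequence to an invariant of tandem duplication. Section~\ref{sec:rep} determines the optimal rate for repetitions, and Section~\ref{sec:dup} treats longer duplications. Section~\ref{sec:est} gives the consequence for estimation.

\section{Clean Samples from Corrupted Sequences}\label{sec:model}

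Let $\A$ be countably infinite. Finite alphabets are included as supports. Let $\Pd$ be the set of distributions $p$ on $\A$ with $\max_a p_a\le\delta$. The source sequence $X_1X_2\cdots$ is i.i.d.\ with an unknown law $p\in\Pd$, and $p^m$ is the law of $m$ of its symbols. For a word $u$, write $p(u)=\prod_i p_{u_i}$.

A \emph{$w$-duplication} replaces a word $uyu'$ by $uyyu'$, where $y$ contains at most $w$ distinct symbols. This includes every tandem duplication of length at most $w$. A \emph{$w$-channel} applies a finite sequence of $w$-duplications to $X_1\cdots X_N$. They may overlap, be nested, and depend on the whole input and on $p$. The $1$-channels are the repetition channels, which lengthen runs arbitrarily.

A rate $\rho\ge0$ is \emph{achievable} if there are randomized maps $\Gamma_N$ from channel outputs to $\A^{m}$, $m=\lfloor\rho N\rfloor$, such that the total variation distance between the law of the result and $p^m$ tends to zero, uniformly over $p\in\Pd$ and over $w$-channels. This is a comparison of experiments in the sense of Le Cam \cite{lecam}. Let $\rho_w(\delta)$ be the supremum of the achievable rates. Because of the uniformity, the definition covers sources whose support is far larger than $N$.

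Below, $C$ and $c$ are positive constants that may change from line to line. They depend only on $w$, $\delta$, and the tolerances $\rho,\epsilon,\beta$, and never on $p$. Constants in $O(\cdot)$ are absolute. An \emph{$x$-coin} shows $1$ with probability $x$ and $0$ otherwise. A variable $G$ is $\Geo(x)$ if $P[G\ge j]=x^j$ for all $j\ge0$.

\section{Lists, Skeletons, and Technical Preliminaries}\label{sec:prelim}

The \emph{list} of a word consists of its $w$ most recent distinct symbols, the most recent first. It is shorter if fewer symbols have appeared. A position is a \emph{miss} if its symbol is absent from the list of the preceding word. These are the state and the misses of a least-recently-used cache of size $w$.

The \emph{skeleton} of a word has one entry for each miss. The entry records the list just before the miss and the symbol at the miss. For example, with $w=2$, both $abac$ and $ababac$ have the skeleton
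\[
(\emptyset;a),\quad(a;b),\quad(a,b;c).
\]
For $w=1$, the skeleton is equivalent to the alternating sequence of \cite{fsm}.

The possibly empty word between two successive misses is a \emph{gap}. Let $\Lambda$ be the list just after a miss, and let $B$ be its set of symbols. Given the past of the source, the next gap is $u\in B^*$ and the next miss is $v\notin B$ with probability
\begin{equation}\label{eq:gap}
p(u)\,p_v .
\end{equation}
Hence the skeleton is a Markov chain. Given the skeleton, the gaps are independent. A gap that leads from the list $\Lambda$ to the list $\Lambda'$ has a law proportional to $p(u)$ on the words $u\in B^*$ that take $\Lambda$ to $\Lambda'$.

A \emph{sampler} is a randomized algorithm that reads the skeleton of $X_1X_2\cdots$ in order and halts almost surely. Its \emph{cost} is the source position of the last miss that it reads. A rate $\rho>0$ is \emph{exactly achievable} if, for every $m$, there is a sampler such that for all $p\in\Pd$ the output has law exactly $p^m$ and
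\begin{equation}\label{eq:cost}
P[\,\text{cost}>m/\rho\,]\le Ce^{-cm}.
\end{equation}

\subsection{Properties of Skeletons}

The first lemma rests on the idempotence of move-to-front operations; see \cite{brown}.

\begin{lem}\label{lem:inv}
A $w$-channel does not change the skeleton. Consequently, every exactly achievable rate is achievable.
\end{lem}
\begin{proof}
After $uy$ has been read, all symbols of $y$ are at the top of the list, ordered by their last occurrences in $y$. A second copy of $y$ therefore contains no miss and leads back to the same list. So $uyu'$ and $uyyu'$ have the same skeleton. A sampler can thus be run on the channel output whenever its cost is at most $N$.
\end{proof}

The next lemma uses a known stability property of such caches \cite{rs}, which we verify directly.

\begin{lem}\label{lem:miss}
Let $w\delta<1$. There is $\mu=\mu(p)\ge1-w\delta$ with the following property. For every $\epsilon>0$ and every initial list, the number of misses among $n$ i.i.d.\ symbols is within $\epsilon n$ of $\mu n$, except with probability $Ce^{-cn}$.
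\end{lem}
\begin{proof}
The initial list can affect whether a position is a miss only at the first occurrences of the first $w$ distinct symbols. Changing the initial list thus changes the count by at most $w$, and changing one symbol changes it by at most $w+1$. Let $a_n$ be the mean count from the empty list. Then $|a_{n+n'}-a_n-a_{n'}|\le w$, so $\mu=\lim a_n/n$ exists and $|a_n-\mu n|\le w$. The bounded differences inequality gives the concentration. Each position is a miss with conditional probability at least $1-w\delta$, which gives the bound on $\mu$.
\end{proof}

We now construct a sampler that is exact but inefficient. It composes random maps until the composition is constant, as in coupling from the past \cite{pw}. We call it the \emph{slow sampler}.

\begin{lem}\label{lem:slow}
Let $(w+1)\delta<1$. There is a procedure that, started at any stopping time of the skeleton, reads further entries and emits i.i.d.\ symbols with law $p$, independent of everything before its start. Except with probability $Ce^{-cn}$, it emits $n$ symbols within $C_1n$ source positions, where $C_1$ depends only on $w$ and $\delta$.
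\end{lem}
\begin{proof}
Let $v_1,v_2,\dots$ be the misses after the start, and let $B_j$ be the set of symbols in the list before $v_j$. Let $\mathcal F_j$ be the history of the source through $v_j$, with $\mathcal F_0$ the history at the start. Then $B_j$ is $\mathcal F_{j-1}$-measurable. Given $\mathcal F_{j-1}$, the symbol $v_j$ has the law $p$ conditioned on $\A\setminus B_j$. Define $\phi_j:\A\to\A$ by
\[
\phi_j(y)=\begin{cases}y,&y\in B_j,\\ v_j,&y\notin B_j.\end{cases}
\]
The procedure reads entries until $\phi_1\circ\cdots\circ\phi_k$ is constant. It emits the constant value and starts again.

Consider $w+1$ consecutive source symbols, each different from the $w+1$ most recent distinct symbols before it. Given the past, this event has probability at least
\[
\kappa=(1-(w+1)\delta)^{w+1}.
\]
These symbols are successive misses $v_j,\dots,v_{j+w}$, and $v_{i+1}\notin B_i$ for $j\le i<j+w$. The range of $\phi_{j+w}$ is $\{v_j,\dots,v_{j+w}\}$, and $\phi_i$ maps $\{v_j,\dots,v_{i+1}\}$ into $\{v_j,\dots,v_i\}$. Hence $\phi_j\circ\cdots\circ\phi_{j+w}$ is constant. The number of source positions used per emitted symbol is therefore conditionally dominated by $w+1$ times a geometric variable of mean $1/\kappa$. This proves the cost bound with $C_1=2(w+1)/\kappa$.

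For exactness, let $Y\sim p$ be independent of the source, fix $k$, and put $Y_{k+1}=Y$ and $Y_j=\phi_j(Y_{j+1})$. Suppose that $Y_{j+1}$ has law $p$ given $\mathcal F_j$. Given $\mathcal F_{j-1}$, the variable $Y_j$ then equals $a\in B_j$ with probability $p_a$, and it equals $a\notin B_j$ with probability
\[
\bigl(1-p(B_j)\bigr)\frac{p_a}{1-p(B_j)}=p_a .
\]
By downward induction, $Y_1$ has law $p$ given $\mathcal F_0$. As $k\to\infty$, it equals the emitted symbol with probability tending to one. So the emitted symbol has law $p$ given $\mathcal F_0$, and the same argument applies after each restart.
\end{proof}

\section{Block Samplers for Repetition Channels}\label{sec:rep}

\subsection{Lower Bound on the Rate}

A \emph{seed of size $T$} is an i.i.d.\ word with law $p$ whose length is an independent Poisson variable with mean $T$. We turn a seed into coins for all symbols simultaneously. To keep the coins exact, we allow access to a \emph{backup}, which is an independent supply of i.i.d.\ symbols with law $p$. It will rarely be needed.

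We use two known facts. First, for $\delta<\sigma<1$, there is an algorithm that simulates an $(x/\sigma)$-coin from almost surely finitely many flips of an $x$-coin, for every unknown $x\in(0,\delta]$ \cite{ko}. Second, consider $k$ queues in series, each with an exponential server of rate $1$. Let the first queue receive Poisson arrivals of rate $x<1$, and let the initial queue lengths be independent $\Geo(x)$ variables. Then the lengths at any fixed time are again independent $\Geo(x)$ variables, and the departures from the last queue form a Poisson process of rate $x$ \cite{burke}, \cite[Ch.~2]{kelly}.

The proof below compares two stationary systems with different arrival rates. This device is familiar from last-passage percolation \cite{bcs}.

\begin{lem}\label{lem:table}
Let $0<\beta<1-\delta$. From a seed of size $T$, a backup, and private randomness, one can define a table $(\xi_{a,i})_{a\in\A,\,i\ge1}$ such that the following hold for all $p\in\Pd$.
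\begin{enumerate}
\item The entries are independent, and $\xi_{a,i}$ is a flip of a $p_a$-coin.
\item If $p_a>0$, each entry of row $a$ can almost surely be computed with finitely many backup symbols.
\item For each $a$, the first $\lfloor\beta T\rfloor$ entries of row $a$ can be computed without the backup, except with probability $Ce^{-cT}$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix $\sigma>\delta$ and $\beta'$ with $\beta<\beta'<1-\sigma$. Give the seed symbols independent uniform times in $[0,T]$. The times of the symbol $a$ form a Poisson process of rate $p_a$, and these processes are independent. We build each row from its own process, its own randomness, and its own backup symbols. Fix $a$, write $x=p_a$, and let $A(t)$ be its counting process.

Feed $A$ into an infinite series of queues. Queue $i$ has a private Poisson clock $S_i$ of rate $1$. When the clock rings, one customer moves from queue $i$ to queue $i+1$, if there is one to move.

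To define the initial state, draw private independent $G_i\sim\Geo(\sigma)$. Let $g_i$ be the number of initial ones in $G_i$ flips of an $(x/\sigma)$-coin. Such flips can be simulated by comparing backup symbols with $a$, but we do so only when necessary. We have $0\le g_i\le G_i$ and $P[g_i\ge j]=x^j$. The system started from $g$ is thus stationary, and its queue lengths $Q_1,Q_2,\dots$ at time $T$ are independent $\Geo(x)$ variables. Define row $a$ as the binary sequence
\[
1^{Q_1}0\,1^{Q_2}0\,1^{Q_3}0\cdots .
\]
This proves 1). Since $Q_k$ depends on $g$ only through $g_1,\dots,g_k$, it also proves 2).

For fixed arrivals and clocks, the dynamics preserve the coordinatewise order of states. Hence, if the systems started from $0$ and from $G$ agree on the first $k$ queues at time $T$, then $Q_1,\dots,Q_k$ are known without the backup. We show that this is likely for
\[
k=\lfloor\beta'(1-x)T\rfloor .
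\]
The algorithm does not need to know $k$, since it can compare the two systems one queue at a time.

For an initial state $q$, let $F_i(t)$ be the number of departures from queue $i$ by time $t$, minus $q_1+\dots+q_i$. Put $F_0=A$. The first $k$ queues hold $A(T)-F_k(T)$ customers at time $T$. The reflection formula for a single queue gives
\begin{align*}
F_i(t)=\min\Bigl\{&S_i(t)-(q_1+\dots+q_i),\\
&\min_{0\le s\le t}\bigl[F_{i-1}(s)+S_i(t)-S_i(s)\bigr]\Bigr\}.
\end{align*}
Fix the clocks and write $F(q,A)$ for $F_k(T)$. Induction on $i$ shows that
\begin{equation}\label{eq:split}
F(q,A)=\min\{U(A),W(q)\},
\end{equation}
where $U$ does not depend on $q$, and $W$ does not depend on $A$ and is nonincreasing in $q$.

For the analysis, let $A'$ be an independent Poisson process of rate $\sigma$. Suppose that
\begin{equation}\label{eq:event}
F(g,A)<F(G,A').
\end{equation}
By \eqref{eq:split}, $F(G,A')\le W(G)\le W(g)\le W(0)$. So \eqref{eq:event} forces $F(g,A)=U(A)<W(G)$, and therefore
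\[
F(0,A)=F(G,A)=U(A).
\]
The systems started from $0$ and from $G$ then hold equally many customers in their first $k$ queues. As they are ordered, they agree on those queues.

Both sides of \eqref{eq:event} come from stationary systems. The left side is a Poisson variable of mean $xT$ minus a sum of $k$ independent $\Geo(x)$ variables. The right side has the same form, with $\sigma$ in place of $x$. The difference of their means is
\begin{multline*}
(\sigma-x)\Bigl(T-\frac{k}{(1-x)(1-\sigma)}\Bigr)\\
\ge(\sigma-\delta)\Bigl(1-\frac{\beta'}{1-\sigma}\Bigr)T .
\end{multline*}
Apply Chernoff bounds separately to the two Poisson variables and the two sums. They show that \eqref{eq:event} fails with probability at most $Ce^{-cT}$, uniformly in $x\le\delta$.

Finally, $Q_1,\dots,Q_k$ determine $k+\sum_{i\le k}Q_i$ entries of the row. This number has mean $k/(1-x)\ge\beta'T-1/(1-\delta)$. It exceeds $\beta T$ except with probability $Ce^{-cT}$, which proves 3).
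\end{proof}

A \emph{filler} is a procedure that receives the lists $\Lambda,\Lambda'$ at the two ends of a gap, flips $p_a$-coins for symbols $a$ in these lists, and returns a word with the conditional law of the gap. Suppose that it is applied, with independent coins, to a skeleton started from a nonempty list. By \eqref{eq:gap}, the filled gaps and the misses together form an i.i.d.\ sequence with law $p$. We call it the \emph{restored sequence}.

The filler has \emph{load} $b$ if the following holds for every $\epsilon>0$ and every nonempty initial list, except with probability $Ce^{-cn}$. For the gaps whose closing misses lie among the first $n$ restored symbols, no coin is flipped more than $(b+\epsilon)n$ times in total.

\begin{lem}\label{lem:rounds}
Let $(w+1)\delta<1$. If there is a filler with load $b$, then every positive $\rho<1-b/(1-\delta)$ is exactly achievable.
\end{lem}
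\begin{proof}
Choose $\alpha$ with $b/(1-\delta)<\alpha<1-\rho$. Let $\epsilon>0$ be small enough that $\beta=(b+\epsilon)/\alpha<1-\delta$ and $\alpha+2\epsilon<1$. Put
\[
R=\Bigl\lceil\frac1\epsilon\Bigr\rceil,\quad
\ell=\Bigl\lceil\frac mR\Bigr\rceil,\quad
n=\Bigl\lceil\frac{\ell}{1-\alpha-2\epsilon}\Bigr\rceil,\quad
T=\alpha n .
\]

\emph{The sampler.} First draw $n$ pilot symbols with the slow sampler, and let $\hat\mu$ be the fraction of misses in the word that they form. Next, read and store $\lceil Rn(\hat\mu+2\epsilon)\rceil$ entries of the skeleton.

From then on, the input is read only through the slow sampler. By Lemma~\ref{lem:slow}, this supplies i.i.d.\ symbols independent of the pilot and of the stored entries. They are used on demand for three purposes: to form the first seed, to serve as the backup, and to extend the stored skeleton if it runs out. The extension is the skeleton of fresh symbols, started from the last stored list.

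Now perform $R$ rounds. In each round, build a new table from the current seed by Lemma~\ref{lem:table}. Run the filler on the unused part of the stored skeleton, taking the flips of the $p_a$-coin in order from row $a$. Cut three consecutive pieces from the restored sequence:
\begin{enumerate}
\item the next seed, of independent Poisson length with mean $T$;
\item $\ell$ symbols, which are output;
\item a \emph{trailer}, which is the shortest following word with $w+1$ distinct symbols.
\end{enumerate}
The last symbol of the trailer is a miss, and the round ends there. The list at that moment is a function of the trailer alone. At the end, keep the first $m$ output symbols.

\emph{Exactness.} Drawing i.i.d.\ symbols on demand gives the same law as assigning an independent infinite supply to each use in advance. We may therefore condition on the history through the pilot and regard the stored skeleton as an infinite Markov chain. It is independent of the first seed, the backups, and the private randomness.

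Let $\mathcal G_r$ consist of the outputs of the first $r$ rounds and the list at the end of round $r$. We claim that, given $\mathcal G_r$, the current seed has the law of a seed of size $T$ and is independent of the unused skeleton. This holds for $r=0$.

Assume the claim for $r$. By the strong Markov property, the unused skeleton is that of an i.i.d.\ sequence started from the current list. Given $\mathcal G_r$, the new table consists of independent coins and is independent of this skeleton. So the restored sequence, if continued indefinitely, is i.i.d.\ given $\mathcal G_r$. Its three pieces are then conditionally independent, and the output has law $p^\ell$.

Now $\mathcal G_{r+1}$ is a function of $\mathcal G_r$, the output, and the trailer. Hence the new seed has the required law given $\mathcal G_{r+1}$. The strong Markov property gives its conditional independence from the remaining skeleton. This proves the claim, and the $R\ell$ output symbols are i.i.d.\ with law $p$.

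\emph{Cost.} The number $R$ does not depend on $m$. Each of the following statements fails with probability at most $Ce^{-cn}$.
\begin{itemize}
\item Every seed has length at most $(\alpha+\epsilon)n$, and every trailer has length at most $\epsilon n$. Each round then restores at most $n$ symbols.
\item We have $|\hat\mu-\mu|\le\epsilon$, and every round contains at most $(\mu+\epsilon)n$ misses, by Lemma~\ref{lem:miss}. The stored entries then suffice.
\item No round uses more than $(b+\epsilon)n=\beta T$ entries of any row.
\item No table needs the backup. Indeed, the rows used in a round belong to symbols of its initial list or of the next $n$ misses. This set has at most $w+n$ elements and is independent of the ingredients of the table. So Lemma~\ref{lem:table} and a union bound apply.
\item The stored entries, of which there are at most $Rn(\mu+3\epsilon)+1$, span at most $Rn(1+4\epsilon/\mu)$ source positions, by Lemma~\ref{lem:miss}.
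\item The pilot and the first seed use at most $2C_1n$ source positions, by Lemma~\ref{lem:slow}.
\end{itemize}
When all of them hold, the cost is at most
\[
Rn\Bigl(1+\frac{4\epsilon}{1-w\delta}+2C_1\epsilon\Bigr).
\]
Here $Rn\le m/(1-\alpha-2\epsilon)+C$, and $C_1$ does not depend on $\epsilon$. Since $1-\alpha>\rho$, a small enough $\epsilon$ makes the cost less than $m/\rho$ for all large $m$. This gives \eqref{eq:cost}.
\end{proof}

To verify a load bound on an infinite alphabet, we group the symbols. Enumerate $\A$ and form consecutive groups greedily, each of probability at most $\delta$. Two adjacent groups have total probability above $\delta$, so there are at most $2/\delta+1$ groups. It thus suffices to bound the total number of flips for one fixed set $D\subseteq\A$ with $p(D)\le\delta$.

\begin{thm}\label{thm:rep}
Let $w=1$ and $\delta<1/2$. Every positive rate $\rho<(1-2\delta)/(1-\delta)$ is exactly achievable.
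\end{thm}
\begin{proof}
The gap after a miss $a$ is $a^G$ with $G\sim\Geo(p_a)$. The filler flips the $p_a$-coin until it shows $0$, which takes one flip for each symbol of the run. Let $N_D$ count the symbols of $D$ among the first $n$ restored symbols. The coins of $D$ are flipped at most $N_D+1$ times, and $N_D$ is binomial with mean at most $\delta n$. By Hoeffding's inequality, the load is $\delta$. Lemma~\ref{lem:rounds} completes the proof.
\end{proof}

\subsection{Upper Bound on the Rate}

The converse is a Cram\'er--Rao argument for the difference between two nearly equal probabilities. It allows the map $\Gamma_N$ to know $N$ and to be inexact.

\begin{thm}\label{thm:conv}
For all $w\ge1$ and $0<\delta\le1/2$, we have $\rho_w(\delta)\le(1-2\delta)/(1-\delta)$. Consequently,
\[
\rho_1(\delta)=\frac{1-2\delta}{1-\delta}.
\]
\end{thm}
\begin{proof}
Let $\rho>0$ be achievable. Use the channel that extends every run to length $N$. Its output is a function of the alternating sequence $V$ of $X_1\cdots X_N$. Let $Y_1,\dots,Y_m$ be the symbols returned by $\Gamma_N$.

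Fix $0<d<\delta$, two symbols $a,b$, and $p\in\Pd$ with $p_a=p_b=d$. The function $f=(\mathbf 1_a-\mathbf 1_b)/\sqrt{2d}$ has mean $0$ and variance $1$ under $p$. For $0<t\le1$ and large $N$, the distribution $p'=(1+tf/\sqrt N)p$ lies in $\Pd$. Put
\[
\Delta=\frac1{\sqrt N}\sum_{i=1}^Nf(X_i),\qquad
L=\prod_{i=1}^N\Bigl(1+\frac{tf(X_i)}{\sqrt N}\Bigr).
\]
Norms and unmarked expectations refer to $p$. By orthogonality,
\[
\|L-1-t\Delta\|_2^2=(1+t^2/N)^N-1-t^2\le t^4 .
\]
Let $\tau$ denote truncation to an interval $[-M,M]$, and let $H=\tau\bigl(m^{-1/2}\sum_if(Y_i)\bigr)$. Since $H$ depends only on $V$ and on independent randomness,
\begin{align*}
E_{p'}[H]-E[H]&=E[H(L-1)]\\
&\le\|H\|_2\bigl(t\,\|E[\Delta\mid V]\|_2+t^2\bigr).
\end{align*}
Let $Z$ be standard normal. By achievability and the central limit theorem, $H$ converges in law to $\tau(Z)$ under $p$, and to $\tau(Z+t\sqrt\rho)$ under $p'$. Let $N\to\infty$, then $M\to\infty$, divide by $t$, and let $t\to0$. This gives
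\begin{equation}\label{eq:fisher}
\rho\le\limsup_{N\to\infty}\|E[\Delta\mid V]\|_2^2 .
\end{equation}

Let $N_a,N_b$ count the occurrences of $a,b$, and let $r_a,r_b$ count their runs. Since $p_a=p_b$, the lengths of these $r_a+r_b$ runs are exchangeable given $V$ and $N_a+N_b$. Therefore
\begin{equation}\label{eq:exch}
E[N_a-N_b\mid V,N_a+N_b]=(r_a-r_b)\frac{N_a+N_b}{r_a+r_b},
\end{equation}
where the right side is $0$ if there is no such run. Its absolute value is at most $N$. By bounded differences, the fraction is within any fixed distance of $1/(1-d)$, except with exponentially small probability.

Write $r_a-r_b=\sum_i\eta_i$, where $\eta_i=1$ if a run of $a$ starts at position $i$, $\eta_i=-1$ if a run of $b$ starts there, and $\eta_i=0$ otherwise. These variables have mean zero, and they are independent at distance two or more. For $i\ge2$,
\[
E[\eta_i^2]=2d(1-d),\qquad E[\eta_i\eta_{i+1}]=-2d^2(1-d).
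\]
Thus $E[(r_a-r_b)^2]=2d(1-d)(1-2d)N+O(1)$. Since $\Delta=(N_a-N_b)/\sqrt{2dN}$, Jensen's inequality and \eqref{eq:exch} bound the right side of \eqref{eq:fisher} by $(1-2d)/(1-d)$. Letting $d\uparrow\delta$ proves the upper bound. The equality for $w=1$ follows from Theorem~\ref{thm:rep} and Lemma~\ref{lem:inv}.
\end{proof}

\begin{rem}
Exact and approximate simulation thus have the same optimal rate over $\Pd$. The upper bound concerns the worst repetition channel. If the repetition law is fixed and known, the observed runlengths may carry further information.
\end{rem}

\section{Block Samplers for Duplication Channels}\label{sec:dup}

For larger $w$, the gaps can make up a fraction of order $w\delta$ of the source. The loss is nevertheless only about $\delta$, because the order of the list reveals most of each gap.

\begin{thm}\label{thm:dup}
There is an absolute constant $C_0$ such that, whenever $w\delta\le1/40$, every positive $\rho<1-\delta-C_0w\delta^2$ is exactly achievable. Hence
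\[
1-\delta-C_0w\delta^2\le\rho_w(\delta)\le1-\delta-\delta^2 .
\]
\end{thm}
\begin{proof}
Lemma~\ref{lem:filler} below gives a filler with load $\delta+O(w\delta^2)$. Lemma~\ref{lem:rounds} then gives the lower bound. The upper bound follows from Theorem~\ref{thm:conv}.
\end{proof}

We say that a variable has an \emph{exponential tail} if it exceeds $t$ with probability at most $Ce^{-ct}$. A random sum has this property if the number of terms does and each term does, conditionally on the past. To see this, separate the event that there are more than $c't$ terms, for a small $c'$.

We use the following result of Nacu and Peres \cite{np}. One algorithm simulates a $2u$-coin from a $u$-coin for all $u\in[0,1/4]$, and its number of flips has an exponential tail with absolute constants. Put
\[
o_a=\frac{p_a}{1-p_a},\qquad\theta=\frac{4\delta}{1-4\delta}.
\]

\begin{lem}\label{lem:odds}
Let $p_a\le\delta\le1/40$. An $(o_a/\theta)$-coin can be simulated from a $p_a$-coin. The number of flips has mean $O(1/\delta)$ and an exponential tail.
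\end{lem}
\begin{proof}
Let $x=p_a/(4\delta)$. Flip the $p_a$-coin a Poisson number of times, with mean $1/(4\delta)$, and report whether a $1$ appeared. This is a $u$-coin with $u=1-e^{-x}\le1/4$. We have
\[
x=\sum_{j\ge1}2^{-j}\frac{(2u)^j}{j},\qquad
\frac{o_a}{\theta}=\sum_{j\ge1}(1-4\delta)(4\delta)^{j-1}x^j .
\]
For an $x$-coin, draw $j$ with probability $2^{-j}$, and multiply $j$ flips of a $2u$-coin and one flip of a $(1/j)$-coin. The second identity gives an $(o_a/\theta)$-coin in the same way. The number of $u$-coins used has mean $O(1)$ and an exponential tail. Wald's identity and the preceding observation on random sums finish the proof.
\end{proof}

\begin{lem}\label{lem:filler}
If $w\delta\le1/40$, there is a filler with load $\delta+O(w\delta^2)$.
\end{lem}
\begin{proof}
Let the gap lead from $\Lambda$ to $\Lambda'=(c_1,\dots,c_r)$, where $r\le w$, and let $v$ be the top symbol of $\Lambda$. Let $j$ be the least nonnegative integer such that $c_{j+1},\dots,c_r$ occur in this order in $\Lambda$. If a word takes $\Lambda$ to $\Lambda'$, then its distinct symbols, from the most recent to the least recent, are $c_1,\dots,c_{j'}$ for some $j'\ge j$.

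\emph{The filler.} Let $\mathcal Z$ be the set of words $z$ over the list that take $\Lambda$ to $\Lambda'$ and for which $vz$ has no two equal neighbors. Runlengths have no effect on the list. By \eqref{eq:gap}, the gap can therefore be drawn in two steps. First choose $z\in\mathcal Z$ with probability proportional to $\prod_io_{z_i}$. Then extend each symbol $a$ of $vz$ by $\Geo(p_a)$ further copies, and remove the initial $v$. The second step is carried out as in Theorem~\ref{thm:rep}.

For the first step, call a position of $z$ \emph{surplus} unless it is the last occurrence of one of $c_1,\dots,c_j$. Let $n_s$ be the number of words in $\mathcal Z$ with $s$ surplus positions. Such a word is determined by these positions and their symbols. The symbols lie among the first $\min(r,j+s)$ elements of $\Lambda'$. Hence
\begin{equation}\label{eq:count}
n_s\le2^{j+s}(j+s)\,w^{s-1},\qquad s\ge1 .
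\end{equation}
The word $c_j\cdots c_1$ belongs to $\mathcal Z$, since for $j\ge1$ minimality gives $c_j\ne v$. Thus $n_0=1$. If $j=0$, then $c_1=v$, and so $n_1=0$.

Propose $z\in\mathcal Z$ with probability proportional to $\theta^s$, where $s$ is its number of surplus positions. For each surplus position, with symbol $a$, flip an $(o_a/\theta)$-coin. Accept if all these coins show $1$, and otherwise propose again. The nonsurplus positions contribute the same factor $o_{c_1}\cdots o_{c_j}$ to every $z$, so the accepted word has the required law.

Since $w\theta\le1/9$, \eqref{eq:count} shows that $K=\sum_sn_s\theta^s\le C$ and that the length of a proposal has an exponential tail. Each proposal is accepted with probability at least $1/K$. By Lemma~\ref{lem:odds}, the number of flips in the first step has an exponential tail, uniformly in $\Lambda$ and $\Lambda'$.

\emph{Flips in one gap.} The symbol $c_i$ can occur in a proposal only if $i\le j+s$, in which case $2^{j+s-i}\ge1$. The mean number of proposals is at most $K$. By Wald's identity and \eqref{eq:count}, the mean number of $(o_{c_i}/\theta)$-coins used is at most
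\[
\sum_{s\ge1}s\,n_s\theta^s\,2^{j+s-i}=O\bigl(\delta\,2^{-i}\psi(j)\bigr),
\]
where $\psi(0)=w\delta$ and $\psi(j)=8^j$ for $j\ge1$. The case $j=0$ uses $n_1=0$. By Lemma~\ref{lem:odds}, the first step flips the $p_{c_i}$-coin $O(2^{-i}\psi(j))$ times on average.

Now average over $\Lambda'$ given $\Lambda$. Let $\gamma$ be a gap with the law given by \eqref{eq:gap}, and let $\Lambda'$ be the list to which it leads. Then $j\le|\gamma|$, and $\psi$ is increasing. For $h\ge1$ and a symbol $a$ of $\Lambda$,
\begin{align*}
P[|\gamma|=h]&\le(w\delta)^h,\\
P[|\gamma|=h,\ a\text{ occurs in }\gamma]&\le h\delta(w\delta)^{h-1}.
\end{align*}
It follows that $E[\psi(|\gamma|)]=O(w\delta)$, and that the part of this mean on which $a$ occurs in $\gamma$ is $O(\delta)$. If $a$ does not occur in $\gamma$, its position in the list cannot decrease. So if $a$ has position $i$ in $\Lambda$, the conditional mean number of its flips in the first step is
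\begin{equation}\label{eq:onegap}
O\bigl(w\delta\,2^{-i}+\delta\bigr).
\end{equation}

\emph{The load.} Between two occurrences of $a$ in the restored sequence, every miss moves $a$ down the list, until it leaves. In such a stretch, each position $i\le w$ is therefore taken by $a$ at the start of at most one gap. The bounds \eqref{eq:onegap} sum to $O(w\delta)$ over the stretch.

Fix $D$ with $p(D)\le\delta$, and let $N_D$ be as in Theorem~\ref{thm:rep}. The initial list accounts for at most $w$ additional stretches. Hence the conditional means of the first-step flips for $D$ sum to $O(w\delta)(N_D+w)$.

There are at most $n$ gaps, and the number of these flips in each has a conditionally exponential tail. By the Chernoff bound for martingales, no partial sum over the first $n$ gaps exceeds the sum of its conditional means by $\epsilon n$, except with probability $Ce^{-cn}$. The second step adds at most $N_D+1$ flips. Finally, $N_D\le(\delta+\epsilon)n$ except with probability $Ce^{-cn}$. As $\epsilon$ is arbitrary, the load is $\delta(1+O(w\delta))$.
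\end{proof}

The restriction $w=O(1/\delta)$ cannot be removed. Call two words \emph{equivalent} if they are connected by duplications and their inverses. Green and Rees \cite{gr} proved that the words over a finite alphabet form finitely many equivalence classes. We combine this with a parallel-moves argument from the theory of rewriting \cite{huet}.

\begin{thm}\label{thm:zero}
If $\delta<1$ and $w\delta>1$, then $\rho_w(\delta)=0$.
\end{thm}
\begin{proof}
Fix $w$ symbols. The class $\Pd$ contains infinitely many distributions on them, and every duplication in a word over these symbols is a $w$-duplication. Write $x\to y$ for one duplication and $x\to^*y$ for a sequence of duplications. Write $x\Rightarrow x'$ if $x'$ is obtained by doubling each member of a family of disjoint \emph{marked} blocks of $x$.

Suppose that $x\Rightarrow x'$, and that $x\to y$ by doubling a block $u$. We find $y'$ with $y\Rightarrow y'$ and $x'\to^*y'$. If $u$ lies inside a marked block, double $u$ in both copies of that block in $x'$, and mark the enlarged block in $y$.

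Otherwise, write $u=su_0t$. Here $s$ is a suffix of a marked block $g$, $t$ is a prefix of a marked block $h$, and $u_0$ cuts no marked block. The pair $g,s$ and the pair $h,t$ may be empty. The relevant parts of the three words are
\[
x:\ g\,u_0\,h,\qquad x':\ gg\,u_0'\,hh,\qquad y:\ g\,u_0\,t\,s\,u_0\,h,
\]
where $u_0'$ is $u_0$ with its marked blocks doubled. Doubling $su_0't$ in $x'$ gives $gg\,u_0'\,t\,s\,u_0'\,hh$. The same word arises from $y$ by doubling $g$, $h$, and the marked blocks in both copies of $u_0$. In both cases, all other marks are kept.

Iterating this step shows that if $x\to x'$ and $x\to^*y$, then $x'$ and $y$ have a common descendant. By induction, so does every finite set of equivalent words.

Let the channel send all inputs of length $N$ in one equivalence class to a fixed common descendant. Its output takes at most $J$ values, where $J$ is the number of classes and does not depend on $N$. No rule can then identify one of $J+1$ fixed sources with average success probability above $J/(J+1)$. A positive achievable rate would identify the source with probability tending to one.
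\end{proof}

\begin{rem}
For $w\ge2$, we have determined the loss $1-\rho_w(\delta)$ only to first order in $w\delta$. Its exact value remains open, as does the point at which the rate becomes zero.
\end{rem}

\section{Estimating the Source Distribution}\label{sec:est}

The samplers reduce estimation over these channels to noiseless estimation. Consider any decision problem about $p\in\Pd$ with a loss in $[0,1]$. The loss may, for example, indicate that an estimate misses a prescribed accuracy.

\begin{cor}
Let $\rho$ be as in Theorem~\ref{thm:rep} or Theorem~\ref{thm:dup}. For every estimator that uses $\lfloor\rho N\rfloor$ i.i.d.\ samples, there is an estimator that uses only the channel output of $N$ source symbols, such that the two risks differ by at most $Ce^{-cN}$. This holds simultaneously for all $p\in\Pd$ and all $w$-channels.
\end{cor}
\begin{proof}
Compute the skeleton of the channel output, run the sampler with $m=\lfloor\rho N\rfloor$, and apply the given estimator. Return an arbitrary decision if the skeleton runs out. By Lemma~\ref{lem:inv} and \eqref{eq:cost}, the decision agrees with one based on exactly i.i.d.\ samples, except with probability $Ce^{-cN}$.
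\end{proof}

For instance, the entropy of a source in $\Pd$ with $k$ symbols can still be estimated to constant accuracy from $O(k/\log k)$ source symbols, by the estimators of \cite{vv,wy}. The same transfer applies to estimators of the whole distribution and to hypothesis tests. Under repetitions, the sample size grows by a factor arbitrarily close to $(1-\delta)/(1-2\delta)$, and Theorem~\ref{thm:conv} shows that no general reduction has a smaller factor.

\begin{thebibliography}{99}

\bibitem{good}
I.~J. Good, ``The population frequencies of species and the estimation of population parameters,'' \emph{Biometrika}, vol.~40, pp.~237--264, 1953.

\bibitem{os}
A.~Orlitsky and A.~T. Suresh, ``Competitive distribution estimation: Why is Good--Turing good,'' in \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{vv}
G.~Valiant and P.~Valiant, ``Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2011.

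\bibitem{wy}
Y.~Wu and P.~Yang, ``Minimax rates of entropy estimation on large alphabets via best polynomial approximation,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, 2016.

\bibitem{fms}
F.~Farnoud, O.~Milenkovic, and N.~P. Santhanam, ``Small-sample distribution estimation over sticky channels,'' in \emph{Proc. IEEE Int. Symp. Information Theory}, 2009, pp.~1125--1129.

\bibitem{fsm}
F.~Farnoud, N.~P. Santhanam, and O.~Milenkovic, ``Alternating Markov chains for distribution estimation in the presence of errors,'' arXiv:1202.0925, 2012.

\bibitem{ctr}
P.~Chandra, A.~Thangaraj, and N.~Rajaraman, ``Missing mass estimation from sticky channels,'' in \emph{Proc. IEEE Int. Symp. Information Theory}, 2022.

\bibitem{cmn}
E.~Chien, O.~Milenkovic, and A.~Nedich, ``Support estimation with sampling artifacts and errors,'' arXiv:2006.07999, 2020.

\bibitem{pmt}
A.~Pananjady, V.~Muthukumar, and A.~Thangaraj, ``Just wing it: Near-optimal estimation of missing mass in a Markovian sequence,'' arXiv:2404.05819, 2024.

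\bibitem{nmp}
M.~Nakul, V.~Muthukumar, and A.~Pananjady, ``Estimating stationary mass, frequency by frequency,'' arXiv:2503.12808, 2025.

\bibitem{jfsb}
S.~Jain, F.~Farnoud, M.~Schwartz, and J.~Bruck, ``Duplication-correcting codes for data storage in the DNA of living organisms,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~8, 2017.

\bibitem{ko}
M.~S. Keane and G.~L. O'Brien, ``A Bernoulli factory,'' \emph{ACM Trans. Model. Comput. Simul.}, vol.~4, no.~2, pp.~213--219, 1994.

\bibitem{np}
\c{S}.~Nacu and Y.~Peres, ``Fast simulation of new coins from old,'' \emph{Ann. Appl. Probab.}, vol.~15, pp.~93--115, 2005.

\bibitem{lecam}
L.~Le~Cam, ``Sufficiency and approximate sufficiency,'' \emph{Ann. Math. Statist.}, vol.~35, pp.~1419--1455, 1964.

\bibitem{brown}
K.~S. Brown, ``Semigroups, rings, and Markov chains,'' \emph{J. Theoret. Probab.}, vol.~13, pp.~871--938, 2000.

\bibitem{rs}
J.~Reineke and A.~Salinger, ``On the smoothness of paging algorithms,'' \emph{Theory Comput. Syst.}, vol.~62, 2018.

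\bibitem{pw}
J.~G. Propp and D.~B. Wilson, ``Exact sampling with coupled Markov chains and applications to statistical mechanics,'' \emph{Random Structures Algorithms}, vol.~9, pp.~223--252, 1996.

\bibitem{burke}
P.~J. Burke, ``The output of a queuing system,'' \emph{Operations Research}, vol.~4, pp.~699--704, 1956.

\bibitem{kelly}
F.~P. Kelly, \emph{Reversibility and Stochastic Networks}. Wiley, 1979.

\bibitem{bcs}
M.~Bal\'azs, E.~Cator, and T.~Sepp\"al\"ainen, ``Cube root fluctuations for the corner growth model associated to the exclusion process,'' \emph{Electron. J. Probab.}, vol.~11, pp.~1094--1132, 2006.

\bibitem{gr}
J.~A. Green and D.~Rees, ``On semi-groups in which $x^r=x$,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~48, pp.~35--40, 1952.

\bibitem{huet}
G.~Huet, ``Confluent reductions: Abstract properties and applications to term rewriting systems,'' \emph{J. ACM}, vol.~27, no.~4, pp.~797--821, 1980.

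\end{thebibliography}
\end{document}
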